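\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bits}{\mathbb{F}_2}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\price}{price}

\title{Gradual Release of an $n$-Dimensional Query under Lipschitz Privacy
Can Cost a Factor $n^2/\log n$ in Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradual release answers a query twice: the first response is $\epsilon_1$-private, and the two responses together are $\epsilon_2$-private. Koufogiannis, Han and Pappas proved that, for the identity query on $(\reals^N,\ell_1)$ under Lipschitz privacy, both responses can be optimal. They conjectured that the same holds for every query.

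We keep their data space and privacy notion, allow any query with values in $\reals^n$, and measure the worst-case expected squared error in a norm. The conjecture then fails by a factor polynomial in $n$, and we determine the order of the largest factor. For every norm and every ratio $\epsilon_2/\epsilon_1\geq2$, both responses can be within a factor $O(n^2/\log n)$ of optimal. For the $\ell_1$-norm and ratios between $2$ and a constant times $n/\log n$, some query forces a factor $\Omega(n^2/\log n)$. For the Euclidean mean-squared error and any fixed ratio of at least $2$, some query forces a factor $\Omega(n^{4/3})$. If, at such a fixed ratio, the privacy levels may be exceeded by a sufficiently small fraction $\eta$, the worst factor over all queries and norms is $\Theta(n^2/(\log n+\eta n))$. The hard queries are nonlinear, and their input dimension $N$ is very large.
\end{abstract}

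\section{Introduction}
A differentially private response is calibrated to a privacy level $\epsilon$, and a larger level buys a more accurate response. The level may be raised after a response is already public, for example because an analyst has paid more or has earned more trust. The curator then owes the analyst a second response, and the new level has to cover both. Koufogiannis, Han and Pappas \cite{khp} named this task \textit{gradual release}. For the identity query under the $\ell_1$-norm, they coupled the Laplace mechanisms of all levels so that each response is as accurate as if it were the only one. Their paper closes with the conjecture that this can be done for any query.

Can an accurate first response be incompatible with an accurate second one? If so, how large can the damage be?

There are two reasons to expect that it is at most a constant factor. The first is composition: two independent optimal responses exceed the level $\epsilon_2$ by only $\epsilon_1$. The second applies whenever the best mechanisms add data-independent noise. If $V_1$ and $V_2$ are independent optimal noises for the two levels, then $q(u)+V_2+V_1$ followed by $q(u)+V_2$ is a gradual release, and it loses at most a factor $4$ in squared error.

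We show that for general queries the loss is almost quadratic in the dimension of the response. This happens even when the privacy level is merely doubled, once.

\subsection{Our Results}
The private data is a point $u\in\reals^N$, distances between data are measured in $\ell_1$, and privacy means Lipschitz privacy, all as in \cite{khp}. A query is any map $q:\reals^N\to\reals^n$. Given a norm on $\reals^n$, the error of a mechanism $Q$ is $\sup_u\expe\|Qu-q(u)\|^2$.

Each of the two responses is compared with the best single response at its own level. We write $\price(r,\eta)$ for the best factor that can be guaranteed in both comparisons for all queries, when $\epsilon_2=r\epsilon_1$ and the release may exceed its privacy levels by the fraction $\eta$ (Definition~\ref{def:price}). The problem of \cite{khp} is the case $\eta=0$, and a release without loss corresponds to price $1$.

\begin{theorem}[The Price of Gradual Release]\label{thm:main}
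There are absolute constants $c,C,n_0>0$ such that the following hold for all $n\geq n_0$, $r\geq2$ and $\eta\in[0,1]$.
\begin{enumerate}
\item[\textbf{A.}] For every norm on $\reals^n$,
\[ \price(r,\eta)\leq \frac{C\,n^2}{\ln n+\eta n}. \]
\item[\textbf{B.}] For the $\ell_1$-norm, if $r(\ln n+\eta n)\leq cn$, then
\[ \price(r,\eta)\geq \frac{c\,n^2}{\ln n+\eta n}. \]
\item[\textbf{C.}] For the Euclidean norm, if $r(n^{-2/3}+\eta)\leq c$, then
\[ \price(r,\eta)\geq \frac{c\,n}{\sqrt{n^{-2/3}+\eta}}. \]
\end{enumerate}
\end{theorem}

For a fixed ratio $r\geq 2$, the theorem has three consequences.
\begin{itemize}
\item \textbf{Exact privacy levels.} The worst price over all norms is $\Theta(n^2/\log n)$.
\item \textbf{Mean-squared error.} With the worst-case mean-squared error as the measure of accuracy, the conjecture of \cite{khp} fails by a factor $\Omega(n^{4/3})$. We do not know whether this exponent is tight.
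\item \textbf{Exceeding the levels.} For every sufficiently small constant $\eta>0$, the price is $\Theta(n)$ in both the $\ell_1$-norm and the Euclidean norm. Some restriction on $r\eta$ is necessary, because independent responses lose nothing once $\eta\geq1/r$.
\end{itemize}
We also show that any finite number of levels can be served, with no excess, at a loss of $O(n^2)$ (Proposition~\ref{prop:many}). Two levels are therefore within a logarithmic factor of the worst case.

The upper bound comes from a way of lowering the privacy level of an arbitrary mechanism by a fraction of up to about $(\log n)/n$. The saving pays for an independent first response. The lower bounds come from a query on which an accurate second response uses nearly all of $\epsilon_2$ along certain long paths in the data space. The first response can then learn almost nothing along these paths. It has to learn what it needs along much shorter ones, and $\epsilon_1$ does not allow this.

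\subsection{Previous Work}
Correlated responses at several privacy levels were studied by Xiao, Tao and Chen \cite{xtc}, and for a single count by Gupte and Sundararajan \cite{gs}. After \cite{khp}, Ligett et al.\ \cite{ligett} and Whitehouse et al.\ \cite{whitehouse} used gradual Laplace and Gaussian noise to search for the smallest level that meets an accuracy target. Pan \cite{pan} treated randomized response. Andersson et al.\ \cite{andersson} obtained lossless release, in any order of the levels, for additive noises that are ordered by convolution.

For general mechanisms, the known guarantees are stated in terms of the privacy level. Independent responses at doubling levels keep the accuracy and spend up to four times the budget \cite{ligett}. Ghazi et al.\ \cite{ghazi} spend about twice the budget, in the ex-post sense, when only one selected response is published. Neither result bounds the accuracy that is lost when the levels must be respected.

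The closest negative results that we know are due to Wang et al.\ \cite{wang}. They set the goal of matching the optimal error at every level up to a constant factor. They also show that the discrete Gaussian and staircase mechanisms cannot always be converted from one level to another by adding independent noise. These obstructions concern one kind of coupling of particular mechanisms. Our lower bounds hold for all pairs of responses, and they grow polynomially with the dimension.

We use several known tools. Norm-based noise and packing arguments are from Hardt and Talwar \cite{ht}. Weights that decay exponentially with a distance in the data space are familiar from the exponential and inverse-sensitivity mechanisms \cite{mt,ad}. Our two combinatorial ingredients are a random sampler \cite{zuckerman} and a linear code in the spirit of Schulman's tree codes \cite{schulman}. To pass from a graph to $\ell_1$, we combine mod~$2$ homology covers, as used in \cite{ags}, with the classical method of extending Lipschitz maps by intersecting balls \cite{ap}.

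\section{Background Information}
\subsection{Lipschitz Privacy}
\begin{definition}[Lipschitz Privacy \cite{cabp,khp}]
A mechanism $Q$ on a metric space is $\epsilon$-private if
\begin{align}\label{eqn:privacy}
\prob(Qu\in S)\leq e^{\epsilon\dist(u,u')}\,\prob(Qu'\in S)
\end{align}
for all inputs $u,u'$ and all measurable sets $S$ of responses.
\end{definition}
Post-processing preserves this property, and the levels of independent mechanisms add. An $\epsilon$-private mechanism is $\alpha\epsilon$-differentially private \cite{dmns} for the adjacency relation $\dist(u,u')\leq\alpha$. Our lower bounds also hold against releases that satisfy only this weaker condition, for small $\alpha$ (Remark~\ref{rem:dp}). The upper bounds are proved for Lipschitz privacy only.

\subsection{The Price of Gradual Release}
For a query $q$ and a norm on $\reals^n$, let
\[
\err(Q)=\sup_u\expe\|Qu-q(u)\|^2,\qquad
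\opt(\epsilon)=\inf\{\err(Q): Q\text{ is $\epsilon$-private}\}.
\]

\begin{definition}[Price]\label{def:price}
A gradual release at levels $\epsilon_1<\epsilon_2$ with excess $\eta$ is a jointly distributed pair $(Q_1,Q_2)$ of $\reals^n$-valued mechanisms such that $Q_1$ is $(1+\eta)\epsilon_1$-private and the pair is $(1+\eta)\epsilon_2$-private. We define
\[
\price(r,\eta)=\sup\ \inf_{(Q_1,Q_2)}\ \max\left\{\frac{\err(Q_1)}{\opt(\epsilon_1)},\frac{\err(Q_2)}{\opt(\epsilon_2)}\right\}.
\]
The infimum is over these releases. The supremum is over all $N$, all levels with $\epsilon_2=r\epsilon_1$, and all queries $q:(\reals^N,\ell_1)\to\reals^n$ whose two optimal errors are positive and finite.
\end{definition}
Any estimator computed from both responses can itself serve as $Q_2$. The definition therefore covers analysts who combine the responses.

\section{Gradual Release of an Arbitrary Query}\label{sec:upper}
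In this section the query $q:\reals^N\to\reals^n$ and the norm are arbitrary. We give two ways to tighten the privacy level of a mechanism, and then use them to prove Theorem~\ref{thm:main}A.

\subsection{Tightening by Any Factor}
\begin{lemma}\label{lem:rescale}
Let $M$ be $\epsilon$-private with $\err(M)\leq b^2$, where $b>0$. Then $q$ is uniformly within distance $b$ of an $\epsilon b$-Lipschitz map. Moreover, for $0<\epsilon'\leq\epsilon$ there is an $\epsilon'$-private mechanism with error at most $(3nb\,\epsilon/\epsilon')^2$.
\end{lemma}
\begin{proof}
Let $\bar q(u)=\expe[Mu]$, so that $\|\bar q(u)-q(u)\|\leq b$. Put $\delta=\epsilon\|u-u'\|_1$. The density $\Lambda$ of $Mu'$ with respect to $Mu$ lies in $[e^{-\delta},e^\delta]$. Hence
\[
\|\bar q(u')-\bar q(u)\|=\big\|\expe\big[(Mu-q(u))(\Lambda(Mu)-1)\big]\big\|\leq(e^\delta-1)b .
\]
Subdividing the segment from $u$ to $u'$ shows that $\bar q$ is $\epsilon b$-Lipschitz.

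Now release $\bar q(u)+V$, where $V$ has density proportional to $\exp(-\epsilon'\|v\|/(\epsilon b))$, as in \cite{ht}. This is $\epsilon'$-private. The variable $\|V\|$ has the Gamma law with shape $n$ and scale $\epsilon b/\epsilon'$. The square root of the error is thus at most $b+(n+1)\epsilon b/\epsilon'\leq3nb\,\epsilon/\epsilon'$.
\end{proof}
The first assertion also shows that $\opt(\epsilon)>0$ unless $q$ is constant.

\subsection{Tightening by a Small Fraction}
Lemma~\ref{lem:rescale} loses a factor of order $n^2$, however close $\epsilon'$ is to $\epsilon$. To do better, we smooth an accurate mechanism and a more private one, and take a weighted geometric mean of their densities. Dividing this mean by its total mass could cost more privacy than was saved. We instead fill in the missing mass with a rarely used noisy response.

\begin{lemma}\label{lem:shave}
Let $n$ be sufficiently large and let $A=n\sqrt{12/\ln n}$. Suppose that $M_2$ is $\epsilon$-private with error at most $b^2$, that $M_1$ is $\epsilon/2$-private with error at most $a^2$, and that $a\geq Ab>0$. Put $\tau=2nb/(Aa)$. Then some $(1-\tau/2)\epsilon$-private mechanism has error at most $9A^2b^2$.
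\end{lemma}
\begin{proof}
Let $R=Ab$, and let $\mu$ be Lebesgue measure on $\reals^n$, scaled so that a ball of radius $R$ has measure $1$. Define
\[
\phi_u(y)=\prob(\|M_2u-y\|\leq R),\qquad
\psi_u(y)=\prob(\|M_1u-y\|\leq4a),\qquad
f_u=\phi_u^{1-\tau}\psi_u^{\tau}.
\]
The measure $\phi_u\mu$ is the law of $M_2u$ plus a uniform point of the ball of radius $R$. The measure $\psi_u\mu$ is $e^J$ times the law of $M_1u$ plus a uniform point of the ball of radius $4a$, where $J=n\ln(4a/R)$. Since $\ln(4x)/x\leq\ln4$ for $x\geq1$,
\begin{align}\label{eqn:tau}
\tau\leq\frac{2n}{A^2}=\frac{\ln n}{6n},\qquad
\tau J=\frac{2n^2}{A^2}\cdot\frac Ra\ln\frac{4a}R\leq\frac{\ln n}4 .
\end{align}
The measures $f_u\mu$ satisfy \eqref{eqn:privacy} at level $(1-\tau)\epsilon+\tau\epsilon/2=(1-\tau/2)\epsilon$. Put $\rho=n^{-1/2}$. Call $y$ \textit{near} if $\|y-q(u)\|\leq2R$, and \textit{far} otherwise.

\smallskip\noindent\textit{Step 1: $\int|f_u-\phi_u|\,d\mu\leq\rho$.}
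At a near point, $\psi_u\geq\prob(\|M_1u-q(u)\|\leq2a)\geq3/4$. As $\phi_u\leq1$, this gives $f_u\geq(3/4)^\tau\phi_u\geq(1-\tau)\phi_u$. The far points have $\phi_u\mu$-measure at most $b^2/R^2$. Therefore
\[ \int(\phi_u-f_u)_+\,d\mu\leq\tau+A^{-2}. \]

For the other part, regard $X=\ln(\psi_u/\phi_u)$ as a random variable under $\phi_u\mu$. For $x>0$,
\begin{align}\label{eqn:tails}
\prob(X>x)\leq e^{J-x}\qquad\text{and}\qquad
\prob(X>x)\leq e^{-x/2}+\Big(\frac{2n}{Ax}\Big)^2 .
\end{align}
The first bound holds because $\phi_u<e^{-x}\psi_u$ on this event. For the second, put $D=xR/(2n)$. The part of the event within distance $R+D$ of $q(u)$ has probability at most $e^{-x}(1+D/R)^n\leq e^{-x/2}$, because $\psi_u\leq1$. The rest has probability at most $b^2/D^2$.

The second bound gives $\int_0^\infty\prob(X>x)\,dx\leq2+4n/A$. We use this for $x\leq J$ and the first bound for $x>J$. By \eqref{eqn:tau},
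\[
\int(f_u-\phi_u)_+\,d\mu=\int_0^\infty\tau e^{\tau x}\,\prob(X>x)\,dx
\leq\tau e^{\tau J}\Big(2+\frac{4n}A+\frac1{1-\tau}\Big)
=O\big(n^{-3/4}\ln^{3/2}n\big).
\]
This proves the claim for large $n$. In particular, $Z(u)=\int f_u\,d\mu$ lies in $[1-\rho,1+\rho]$.

\smallskip\noindent\textit{Step 2: $Z$ is $2\rho\epsilon$-Lipschitz.}
Let $\delta=\epsilon\|u-u'\|_1\leq1$. Write $\phi_{u'}=\phi_ue^{\alpha}$ and $\psi_{u'}=\psi_ue^{\beta}$, with functions $|\alpha|\leq\delta$ and $|\beta|\leq\delta/2$. Since $\int\phi_u(e^\alpha-1)\,d\mu=0$,
\begin{align*}
Z(u')-Z(u)&=\int f_u\big(e^{(1-\tau)\alpha+\tau\beta}-1\big)\,d\mu-\int\phi_u(e^\alpha-1)\,d\mu\\
&=\int(f_u-\phi_u)\,\alpha\,d\mu+\tau\int f_u\,(\beta-\alpha)\,d\mu+O(\delta^2).
\end{align*}
The absolute value is at most $(\rho+3\tau)\delta+O(\delta^2)$, with an absolute constant in the last term. For large $n$ we have $3\tau\leq\rho$, and subdividing segments proves the claim.

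\smallskip\noindent\textit{Step 3: the mechanism.}
Lemma~\ref{lem:rescale} gives an $\epsilon/2$-private mechanism with error at most $36n^2b^2$. Let $K_u$ be its law on input $u$. Our mechanism has the law
\[
(1-20\rho)\,f_u\mu+\omega(u)\,K_u,\qquad \omega(u)=1-(1-20\rho)Z(u).
\]
By Step 1, $19\rho\leq\omega\leq21\rho$. By Step 2, $\ln\omega$ is $(2\epsilon/19)$-Lipschitz. The second summand thus satisfies \eqref{eqn:privacy} at level $(2/19+1/2)\epsilon\leq(1-\tau/2)\epsilon$. The sum is therefore $(1-\tau/2)\epsilon$-private.

\smallskip\noindent\textit{Step 4: the error.}
The second summand contributes $O(n^{3/2}b^2)$. The near points of the first contribute at most $4R^2$. If a sample $y$ of $\phi_u\mu$ is far, then the underlying response satisfies $\|M_2u-q(u)\|>R$, and so $\|y-q(u)\|\leq2\|M_2u-q(u)\|$. By H\"older's inequality,
\[
\int_{\text{far}}f_u(y)\|y-q(u)\|^2\,d\mu\leq(4b^2)^{1-\tau}(25a^2e^J)^\tau
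=4b^2\Big(\frac{5a}{2b}\Big)^{2\tau}e^{\tau J}=O(n^{1/4}b^2).
\]
Here we used $a/b\geq A$, which gives $2\tau\ln(5a/2b)\leq(4n/A^2)\ln(5A/2)=o(1)$. Since $R^2=12n^2b^2/\ln n$, the total is at most $9R^2$ for large $n$.
\end{proof}

\subsection{One Relaxation of the Privacy Level}
\begin{proof}[Proof of Theorem~\ref{thm:main}A]
Let $a^2=2\opt(\epsilon_1)$ and $b^2=2\opt(\epsilon_2)$. Choose $M_1$ and $M_2$ that are private at levels $\epsilon_1$ and $\epsilon_2$ and have errors at most $a^2$ and $b^2$. For two values of $A\geq1$, we construct releases whose errors are at most $9A^2a^2$ and $9A^2b^2$. If $a\leq Ab$, it suffices to publish one sample of $M_1$ as both responses. So assume that $a>Ab$.
\begin{enumerate}
\item Let $A=n\sqrt{12/\ln n}$. Since $r\geq2$, Lemma~\ref{lem:shave} applies with $\epsilon=\epsilon_2$ and provides $Q_2$. It leaves the budget $\epsilon'=\epsilon_2nb/(Aa)$ unspent.
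\item Let $\eta>0$ and $A=\sqrt{n/\eta}$. Take $Q_2=M_2$, which leaves the budget $\epsilon'=\eta\epsilon_2$.
\end{enumerate}
In both cases $\epsilon'\leq\epsilon_2$ and $nb\,\epsilon_2/\epsilon'\leq Aa$. We draw $Q_1$ independently of $Q_2$. If $\epsilon'\geq\epsilon_1$, take $Q_1=M_1$. Otherwise, obtain $Q_1$ by applying Lemma~\ref{lem:rescale} to $M_2$ at level $\epsilon'$; its error is at most $9A^2a^2$. Composition gives the required privacy. Hence $\price(r,\eta)\leq18\min\{12n^2/\ln n,\ n/\eta\}$, which implies the claim.
\end{proof}

\subsection{Many Relaxations}
\begin{proposition}\label{prop:many}
Let $q$ be a nonconstant query with finite optimal errors, and let $\epsilon_1<\dots<\epsilon_L$ be positive levels. There are jointly distributed $Q_1,\dots,Q_L$ such that each prefix $(Q_1,\dots,Q_i)$ is $\epsilon_i$-private and $\err(Q_i)\leq288\,n^2\opt(\epsilon_i)$.
\end{proposition}
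\begin{proof}
We combine Lemma~\ref{lem:rescale} with doubling. For each integer $j$, the lemma gives a $2^j$-private mechanism with error at most $(12n)^2\cdot2\opt(2^{j+2})$. Sample these mechanisms independently, and answer every level in $[2^{j+1},2^{j+2})$ with the $j$th sample. The samples published up to such a level have total privacy level at most $\sum_{i\leq j}2^i=2^{j+1}$. The error bound follows because $\opt$ is nonincreasing.
\end{proof}

\section{Queries That Resist Gradual Release}\label{sec:lower}
We first construct the hard query on a finite metric graph, whose edges are real intervals and whose metric is the length of a shortest path. Every point of every edge is a possible input. Section~\ref{sec:transfer} then moves the query to $(\reals^N,\ell_1)$.

\subsection{Single Responses on a Layered Graph}
A finite connected metric graph $G$ is \textit{layered} if it has a continuous height function $h:G\to[0,H]$ that is affine with slope $\pm1$ on each edge. Then $h$ is $1$-Lipschitz, and each edge is a shortest path. We write $\ell_e$ for the length of an edge $e$.

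Let $q:G\to\reals^n$ be piecewise linear. For a vertex $v$, consider the points $u$ that lie at distance $t$ from $v$ on edges incident to $v$. Let $n_v(t)$ be the number of distinct pairs $(h(u),q(u))$ among them. The next lemma says that if this number stays well below $e^{\epsilon t}$, then $q$ can be answered almost as accurately as a query on a line.

\begin{lemma}\label{lem:track}
Let $\epsilon H\geq1$, $\Delta>0$ and $\theta\leq1/2$, and let all edges be longer than $2\Delta$. Suppose that $q$ is $\lambda$-Lipschitz, is constant within distance $\Delta$ of each vertex, and has a range of diameter at most $D$. Suppose also that every vertex $v$ satisfies
\begin{align}\label{eqn:growth}
n_v(t)\leq\theta e^{\epsilon t}\ \text{ for all }t\geq\Delta,\qquad
\sum_{e\ni v}e^{-\epsilon(\ell_e-\Delta)}\leq\theta .
\end{align}
Put $\gamma=4\theta\epsilon H$. Then some $(1+\gamma)\epsilon$-private mechanism on $G$, with responses in $q(G)$, has error at most $2\lambda^2/\epsilon^2+\gamma D^2$.
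\end{lemma}
\begin{proof}
Rescale lengths so that $\epsilon=1$. Call a point \textit{inner} if its distance from every vertex exceeds $\Delta$. A \textit{label} is either a vertex or a pair $y=(h(u),q(u))$ with $u$ inner. For a pair $y$, let $S_y$ be the finite set of inner points that produce it. Each label determines a value of $q$. We use counting measure on the vertices. On the pairs, we sum over the labels of each height and integrate over the height.

Let $L$ have density $\frac12e^{-|x|}$. On input $u$, give the pairs $y$ and the vertices $v$ the weights
\[
w_u(y)=\tfrac12e^{-\dist(u,S_y)},\qquad w_u(v)=\prob\big(L\geq\dist(u,v)-\Delta\big).
\]
Each weight decreases with the distance, and its logarithm is $1$-Lipschitz in $u$. The mechanism samples a label in proportion to its weight and returns the corresponding value of $q$.

Let $u$ be the point $x$ of an edge $e=[0,\ell_e]$. The labels \textit{of $e$} are its two endpoints and the pairs produced by its inner points. Their weights are exactly the law of the following experiment. Draw $x+L$; report the endpoint $0$ if $x+L\leq\Delta$, the endpoint $\ell_e$ if $x+L\geq\ell_e-\Delta$, and the pair of the point $x+L$ otherwise. These labels thus have total weight $1$, and they contribute at most $\lambda^2\expe L^2=2\lambda^2$ to the unnormalized error.

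To bound the other weights, let $F(v)$ be the total weight, on input $v$, of all labels except $v$. Let $F^*$ be its maximum over the vertices. A shortest path from $v$ to such a label, meaning to $S_y$ or to the vertex, starts along some edge $e'=vv'$. There are three cases.
\begin{itemize}
\item The path ends at an inner point of $e'$. Such labels weigh at most $\frac12\int_\Delta^Hn_v(t)e^{-t}dt\leq\theta H/2$ in total.
\item The path ends at $v'$. Such labels weigh at most $\theta/2$ in total, by \eqref{eqn:growth}.
\item The path continues past $v'$. The weight at $v$ is then $e^{-\ell_{e'}}$ times the weight at $v'$, so such labels weigh at most $\theta F^*$ in total.
\end{itemize}
Hence $F^*\leq\theta H+\theta F^*$, and so $F^*\leq2\theta H$.

From $u\in e$, a label that is not a label of $e$ is reached through an endpoint of $e$, where its weight is at least as large. The total weight $\Phi(u)$ of these labels is therefore at most $2F^*\leq\gamma$. They contribute at most $\gamma D^2$ to the error. Finally, along $e$ we have $|\Phi'|\leq\Phi\leq\gamma$ almost everywhere. The logarithm of the normalizing constant $1+\Phi$ is thus $\gamma$-Lipschitz on each edge, and hence on $G$. This proves privacy.
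\end{proof}

\subsection{Blocks and Codes}
We identify vectors in $\bits^d$ with subsets of the cycle $\mathbb{Z}_d$, and write $|E|$ for the size of $E$.

\begin{lemma}\label{lem:blocks}
Let $d\geq4$ and let $m\leq d$ be even. There are sets $B_1,\dots,B_{2^m}\subseteq\mathbb{Z}_d$ of size $m$ such that every set $E$ with $|E|\leq d/16$ satisfies $|E\cap B_j|\geq m/2$ for fewer than $d$ indices $j$.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. For fixed $E$ and $j$, the inequality has probability at most $\binom m{m/2}16^{-m/2}\leq2^{-m}$. It holds for $d$ or more indices with probability at most $\binom{2^m}d2^{-md}\leq1/d!$. There are at most $2^d<d!$ sets $E$.
\end{proof}

Let $k=\lfloor d/2\rfloor$. For $t=1,\dots,k$, choose a vector $g_t\in\bits^d$ that is supported on $\{1,\dots,2t\}$ and is at Hamming distance more than $t/5$ from the span of $g_1,\dots,g_{t-1}$. This is possible because a ball of radius $t/5$ in $\bits^{2t}$ has at most $2^t$ points (the binary entropy of $1/10$ is below $1/2$), and $2^{t-1}\cdot2^t<2^{2t}$.

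For $i\in\mathbb{Z}_d$, let $W_i$ be the span of $g_1,\dots,g_k$, shifted cyclically by $i$. It has dimension $k$ and is supported on the \textit{window} $\{i+1,\dots,i+2k\}$. Call a set $E$ \textit{$i$-sparse} if
\[ |E\cap\{i+1,\dots,i+2t\}|\leq t/10\qquad\text{for all }t=1,\dots,k. \]

\begin{lemma}\label{lem:code}
Each coset of $W_i$ contains at most one $i$-sparse vector. Each set $E$ is $i$-sparse for all but at most $40|E|$ values of $i$.
\end{lemma}
\begin{proof}
Expand the sum of two distinct vectors of a coset in the shifted basis, and let $t$ be the largest index that occurs. The sum has more than $t/5$ elements in $\{i+1,\dots,i+2t\}$, so the two vectors are not both $i$-sparse.

For each $i$ at which $E$ is not $i$-sparse, choose an arc that starts at $i+1$ and in which $E$ has density above $1/20$. Take a minimal subfamily of these arcs with the same union. It covers each point at most twice, so the union has at most $20\cdot2|E|$ points. The union contains $i+1$ for every such $i$.
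\end{proof}

\subsection{The Query}
Fix $p\in\{1,2\}$, and measure errors in the $\ell_p$-norm on $\reals^{2d}$, where $d$ is large. Fix $r\geq2$ and an integer $s$ such that
\begin{align}\label{eqn:s}
10\log_2d\leq s\leq\frac d{1000\,r},\qquad\text{and also }s\geq d^{1/3}\text{ if }p=2 .
\end{align}
Set
\[
m=20s,\qquad \ell_0=m+2s,\qquad \ell_1=k+3s,\qquad \sigma^2=d\,(d/s)^{1/p},
\]
and take the privacy levels $\epsilon_2=(1+1/d)\ln2$ and $\epsilon_1=\epsilon_2/r$. We will prove a loss of order $\sigma^2$. From \eqref{eqn:s},
\begin{align}\label{eqn:sizes}
m\leq d/100,\qquad \ell_1\geq d/2,\qquad \ell_0+\ell_1\leq d,\qquad r\leq d/s\leq\sigma\leq d .
\end{align}

Take the sets $B_j$ of Lemma~\ref{lem:blocks}. The graph has three layers, at heights $0$, $\ell_0$ and $\ell_0+\ell_1$.
\begin{itemize}
\item A \textit{root} is a triple $(z,i,\Omega)$, where $z\in\bits^d$, $i\in\mathbb{Z}_d$, and $\Omega$ is a coset of $W_i$.
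\item A \textit{hub} is a tuple $(z,i,\Omega,j)$ with $1\leq j\leq2^m$. A \textit{short edge} of length $\ell_0$ joins it to the root $(z,i,\Omega)$.
\item A \textit{leaf} is a pair $(z',w)\in\bits^d\times\bits^d$. For each $w\in\Omega$, a \textit{long edge} of length $\ell_1$ joins the hub $(z,i,\Omega,j)$ to the leaf $(z+B_j,w)$.
\end{itemize}
Each leaf lies on exactly one long edge for each pair $(i,j)$. Let $G$ be any connected component of this graph.

For $z\in\bits^d$, let $\chi(z)\in\{\pm1\}^d$ have coordinates $(-1)^{z_x}$. The query is $q=(\sigma q',q'')$, where $q',q'':G\to[-1,1]^d$ are defined as follows.
\begin{itemize}
\item At the leaf $(z',w)$, we set $q'=\chi(z')$ and $q''=\chi(w)$.
\item On all short edges of the root $(z,i,\Omega)$, we set $q'=\chi(z)$. We let $q''$ be $0$ on the window of $W_i$ and equal to $\chi(w)$ outside it. This value is the same for all $w\in\Omega$.
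\item On a long edge, let $x\in[0,\ell_1]$ be the distance from the hub. The map $q'$ moves linearly from its value at the hub to its value at the leaf while $x\in[\ell_1/3,2\ell_1/3]$. For $t=1,\dots,k$, the coordinates $i+2t-1$ and $i+2t$ of $q''$ move linearly from $0$ to their values at the leaf while $x\in[s+k-t,\,2s+k-t]$. Nothing else moves.
\end{itemize}
Thus $q$ is constant within distance $s$ of each vertex. At almost every point, at most $2s$ coordinates of $q''$ are moving, each at speed $1/s$. Since $1/s\leq\sigma/d$, the query has Lipschitz constant
\begin{align}\label{eqn:lambda}
\lambda\leq\frac{(2s)^{1/p}}s+\frac{6\sigma m^{1/p}}{\ell_1}=O\Big(\frac{\sigma s^{1/p}}d\Big)=O\Big(\frac{d^{1/p}}\sigma\Big).
\end{align}
Its range has diameter at most $4d^2$. All implied constants in this section are absolute.

\subsection{Each Level Alone}
\begin{proposition}\label{prop:single}
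There are mechanisms $M_1$ and $M_2$ on $G$, with bounded responses, that are private at levels strictly below $\epsilon_1$ and $\epsilon_2$ respectively, and that satisfy
\[ \err(M_1)=O(d^{2/p}),\qquad \err(M_2)=O(d^{2/p}/\sigma^2). \]
\end{proposition}
\begin{proof}
For $M_2$, apply Lemma~\ref{lem:track} with $\epsilon=\ln2$, $\Delta=s$, $H=d$ and $\theta=d\,2^{-s}\leq d^{-9}$. We check \eqref{eqn:growth} at distances $x\geq s$ from each kind of vertex.
\begin{enumerate}
\item At a root, $n_v(x)\leq1$. The sum over edges is $2^m2^{s-\ell_0}=2^{-s}$.
\item At a hub, $q'$ is the same on all long edges. Write $w\in\Omega$ as a fixed representative plus a combination of the shifted $g_1,\dots,g_k$. The coordinates $i+2t-1$ and $i+2t$ of $w$ depend only on the coefficients of $g_t,\dots,g_k$. At distance $x$, only the coordinates with $k-t<x-s$ have started to move. So $q''$ depends on at most $x-s+1$ coefficients. Counting the short edge as well, $n_v(x)\leq2^{x-s+1}+1\leq\theta2^x$. The sum over edges is $2^{-m-s}+2^{-2s}\leq\theta$.
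\item At a leaf, the value of $q''$ at distance $x$ depends only on $i$. The value of $q'$ depends only on $j$, and it is constant for $x\leq\ell_1/3$. So $n_v(x)\leq d$ for $x\leq\ell_1/3$, and $n_v(x)\leq d\,2^m$ beyond. As $\ell_1/3\geq m+s$, both bounds are at most $\theta2^x$. The sum over edges is $d\,2^{m-k-2s}\leq\theta$.
\end{enumerate}
Here $\gamma\leq4d^{-8}$, so the level is below $\epsilon_2$. By \eqref{eqn:lambda}, the error is $O(\lambda^2+d^{-4})=O(d^{2/p}/\sigma^2)$.

For $M_1$, consider the two-layer graph with a copy of $\bits^d$ in each layer, and with an edge of length $\ell_1$ from $z$ in the first layer to $z+B_j$ in the second for each $j$. Map $G$ into it by sending the short edges of $(z,i,\Omega)$ to $z$, and each long edge isometrically onto the edge indexed by $(z,j)$. This map is $1$-Lipschitz, and $q'$ factors through it.

Apply Lemma~\ref{lem:track} to $\sigma q'$ on the image, with $\epsilon=(\ln2)/(2r)$, $\Delta=\ell_1/3$, $H=d$ and $\theta=2^{-s}$. All degrees are at most $2^m$, and $e^{\epsilon\Delta}\geq2^{d/(12r)}\geq2^{m+s}$, so \eqref{eqn:growth} holds. We obtain an estimate of $\sigma q'$ at a level below $\epsilon_1$, with error $O(r^2\lambda^2+d^{-4})$. This is $O(d^{2/p})$, because $r\leq\sigma$. Estimate $q''$ by $0$, and note that $\|q''\|_p\leq d^{1/p}$.
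\end{proof}

\subsection{Both Levels Together}
\begin{proposition}\label{prop:joint}
Let $(Q_1,Q_2)$ be a pair of responses defined on the vertices of $G$. Suppose that probabilities of events of $Q_1$ change by a factor of at most $2^{13s}$ across a short edge. Suppose also that probabilities of events of $(Q_1,Q_2)$ change by a factor of at most $2^{k+6s}$ across a long edge. Then
\[ \err(Q_1)\geq\sigma^2(d/200)^{2/p}\qquad\text{or}\qquad\err(Q_2)\geq(d/200)^{2/p}. \]
\end{proposition}
\begin{proof}
Choose a long edge of $G$ uniformly, with hub $(z,i,\Omega,j)$ and leaf $(z',w)$, and run the pair on the leaf. Round the first $d$ coordinates of the first response to a sign vector $\chi(\hat z)$. Round the last $d$ coordinates of the second response to a sign vector $\chi(\hat w)$. The sets of wrong signs are $E_1=\hat z+z'$ and $E_2=\hat w+w$.

The squared errors of the responses are at least $\sigma^2|E_1|^{2/p}$ and $|E_2|^{2/p}$. If the proposition fails, Jensen's inequality therefore gives $\expe|E_1|\leq d/200$ and $\expe|E_2|\leq d/200$. Assume this, and consider the events
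\[
\mathcal A:\ \ |\hat z+z|\leq d/16\ \text{ and }\ |(\hat z+z)\cap B_j|\geq m/2,
\qquad\quad
\mathcal B:\ \ \hat w+w\text{ is $i$-sparse}.
\]

\smallskip\noindent\textit{Accuracy makes both events likely.}
Every leaf has one long edge for each pair $(i,j)$. Hence $(i,j)$ is uniform and independent of the leaf and of the responses, and so of $(E_1,E_2)$. We have $\hat z+z=E_1+B_j$ and $m\leq d/100$. Thus $\mathcal A$ holds whenever $|E_1|\leq d/20$ and $|E_1\cap B_j|<m/2$. By Markov's inequality and Lemma~\ref{lem:blocks}, $\mathcal A$ fails with probability at most $1/10+d\,2^{-m}$. By Lemma~\ref{lem:code}, $\mathcal B$ fails with probability at most $40\,\expe|E_2|/d\leq1/5$. Hence $\prob(\mathcal A\cap\mathcal B)\geq1/2$.

\smallskip\noindent\textit{Privacy makes their intersection unlikely.}
Condition on the root $(z,i,\Omega)$. Then $(j,w)$ is uniform on $\{1,\dots,2^m\}\times\Omega$. Write $\mathcal A_j$ and $\mathcal B_w$ for the two events, viewed as sets of responses. Write $\prob_{\mathrm{root}}$, $\prob_j$ and $\prob_{j,w}$ for the laws of the responses at the root, at its hubs and at their leaves.

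By Lemma~\ref{lem:code}, the sets $\mathcal B_w$ with $w\in\Omega$ are disjoint. The set $\mathcal A_j$ depends only on the first response. By Lemma~\ref{lem:blocks}, each response lies in fewer than $d$ of the sets $\mathcal A_j$. Therefore
\begin{align*}
2^{-m-k}\sum_{j,w}\prob_{j,w}(\mathcal A_j\cap\mathcal B_w)
&\leq2^{6s-m}\sum_{j,w}\prob_j(\mathcal A_j\cap\mathcal B_w)
\leq2^{6s-m}\sum_j\prob_j(\mathcal A_j)\\
&\leq2^{19s-m}\sum_j\prob_{\mathrm{root}}(\mathcal A_j)
\leq d\,2^{-s}\leq d^{-9}.
\end{align*}
Averaging over the root gives $\prob(\mathcal A\cap\mathcal B)\leq d^{-9}$, a contradiction.
\end{proof}

\subsection{From a Graph to $(\reals^N,\ell_1)$}\label{sec:transfer}
The graph $G$ need not embed isometrically in $\ell_1$, and the argument above cannot afford a constant distortion. We therefore represent each vertex by many points of $\reals^N$.

\begin{lemma}\label{lem:transfer}
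Let $q$ be a continuous query on a finite connected metric graph $G$ without loops. For $i=1,2$, let $M_i$ be a mechanism on $G$ with bounded responses that is private at a level $\epsilon_i'<\epsilon_i$. For every $\zeta>0$, there are an integer $N$, a query $\tilde q$ on $(\reals^N,\ell_1)$, and a nonempty finite set $\Sigma_v\subseteq\reals^N$ for each vertex $v$, such that:
\begin{enumerate}
\item $\tilde q=q(v)$ on $\Sigma_v$.
\item For each edge $e=vv'$, some bijection $\Sigma_v\to\Sigma_{v'}$ moves every point by exactly $\ell_e$.
\item The query $\tilde q$ satisfies $\opt(\epsilon_i)\leq\err(M_i)+\zeta$ for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\beta\in(0,1]$ with $(1+\beta)\epsilon_i'<\epsilon_i$ for both $i$. Let $R$ be large, and put $T=6R/\beta$. Let $\hat G$ be a finite connected cover of $G$ in which every cycle is longer than $20T$. Such covers exist because free groups are residually finite. The covering map is $1$-Lipschitz, and every ball of radius $5T$ in $\hat G$ is a tree.

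\smallskip\noindent\textit{The points.}
Let $N$ be the number of edges of $\hat G$, and fix a vertex $o$ of $\hat G$. Identify a set of edges with the point of $\prod_e\{0,\ell_e\}\subseteq\reals^N$ that has this support. Let $\Sigma$ consist of the edge sets $\xi$ whose boundary modulo $2$ is $o+x$ for some vertex $x$, and put $\pi(\xi)=x$. Every vertex of $\hat G$ occurs. The symmetric difference of $\xi$ and $\xi'$ contains a path from $\pi(\xi)$ to $\pi(\xi')$, so $\pi:\Sigma\to\hat G$ is $1$-Lipschitz.

Let $\Sigma_v$ consist of those $\xi$ for which $\pi(\xi)$ lies over $v$. Given an edge $e=vv'$ of $G$, toggle in $\xi\in\Sigma_v$ the unique lift of $e$ at $\pi(\xi)$. This gives the bijection in property 2; its inverse is the same operation at $v'$.

\smallskip\noindent\textit{Extending $\pi$.}
We extend $\pi$ to a $(1+\beta)$-Lipschitz map from $\mathcal N=\{u:\dist(u,\Sigma)\leq R\}$ to $\hat G$. By continuity, it suffices to add the points of a countable dense subset one at a time.

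Let $u$ be the next point, and let $\xi\in\Sigma$ be within distance $R$ of it. For each point $u'$ already treated with $\|u-u'\|_1\leq T$, including $\xi$, consider the closed ball of radius $(1+\beta)\|u-u'\|_1$ about $\pi(u')$. Any two of these balls meet, because the sum of their radii is at least the distance between their centers. All of them lie within distance $2(T+R)+2T\leq5T$ of $\pi(\xi)$, so they are subtrees of one tree. Finitely many pairwise intersecting subtrees have a common point, and we let $\pi(u)$ be such a point.

Now let $u'$ be a treated point with $\|u-u'\|_1>T$, and let $\xi'\in\Sigma$ be within distance $R$ of it. Then
\[
\dist(\pi(u),\pi(u'))\leq2R+\|\xi-\xi'\|_1+2R\leq\|u-u'\|_1+6R\leq(1+\beta)\|u-u'\|_1 .
\]
This completes the extension. Let $g:\mathcal N\to G$ be $\pi$ followed by the covering map.

\smallskip\noindent\textit{The query and its mechanisms.}
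With $t(u)=\dist(u,\Sigma)/R$, define
\[
\kappa(u)=(1-2t(u))_+,\qquad \omega(u)=\min\{1,(2-2t(u))_+\}.
\]
Both functions are $(2/R)$-Lipschitz and vanish outside $\mathcal N$, and $\omega=1$ wherever $\kappa>0$. Put $\tilde q(u)=\kappa(u)\,q(g(u))$ on $\mathcal N$, and $\tilde q=0$ elsewhere. Property 1 holds.

Fix a vertex $v_0$ of $G$. On input $u$, draw $Y$ from $M_i(g(u))$ with probability $\omega(u)$, and from $M_i(v_0)$ otherwise. Release $(\kappa(u)+L/\sqrt R)\,Y$, where $L$ is an independent standard Laplace variable.

The density of any $M_i(x)$ with respect to $M_i(v_0)$ lies in $[1/\Lambda,\Lambda]$, where $\Lambda=e^{\epsilon_i\operatorname{diam}G}$ does not depend on $R$. The same is true of the density of $Y$. Changing the mixing weight by $\delta$ therefore changes that density by a factor of at most $1+\Lambda^2\delta$. Changing $g(u)$ to $g(u')$ changes it by a factor of at most $e^{(1+\beta)\epsilon_i'\|u-u'\|_1}$. If one of the two inputs lies outside $\mathcal N$, only the first change is needed. The release is thus private at level
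\[ (1+\beta)\epsilon_i'+2\Lambda^2/R+2/\sqrt R . \]
The square root of its error is at most $\sqrt{\err(M_i)}+\sqrt{2/R}\,\sup\|Y\|$. Taking $R$ large proves property 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}B and \ref{thm:main}C]
Let $d=\lfloor n/2\rfloor$, and pad the query with a zero coordinate if $n$ is odd. For part B, take $p=1$ and $s=\lceil10\log_2d+\eta d\rceil$. For part C, take $p=2$ and $s=\lceil d^{1/3}+\eta d\rceil$. If $c$ is small and $n_0$ is large, the hypotheses give \eqref{eqn:s}. In each case, $\sigma^2$ has the order of the claimed bound.

Apply Lemma~\ref{lem:transfer}, with small $\zeta$, to the mechanisms of Proposition~\ref{prop:single}. The resulting query $\tilde q$ is not constant, so its optimal errors are positive. They satisfy
\[ \opt(\epsilon_1)=O(d^{2/p}),\qquad\opt(\epsilon_2)=O(d^{2/p}/\sigma^2). \]

Take any gradual release of $\tilde q$ with excess $\eta$. Define a pair of responses at a vertex $v$ of $G$ by running this release on a uniform point of $\Sigma_v$. By property 1, the errors do not increase. By property 2, the privacy inequalities hold across each edge of $G$. Since $\eta\leq s/d$, for $\ell\in\{\ell_0,\ell_1\}$ we have
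\begin{align}\label{eqn:slack}
(1+\eta)\,\epsilon_2\,(\ell+1)\leq(\ell+3s)\ln2 .
\end{align}
The joint law therefore changes by a factor of at most $2^{k+6s}$ across a long edge. The law of the first response changes by a factor of at most $2^{25s/r}\leq2^{13s}$ across a short edge. By Proposition~\ref{prop:joint}, one of the two errors is $\Omega(\sigma^2)$ times the corresponding optimal error.
\end{proof}

\begin{remark}\label{rem:dp}
For the same query and levels, fix $\alpha\in(0,1]$ and call $u,u'$ adjacent when $\|u-u'\|_1\leq\alpha$. The lower bounds remain valid if the first response and the pair are only required to be differentially private, at levels $(1+\eta)\alpha\epsilon_1$ and $(1+\eta)\alpha\epsilon_2$. Indeed, group privacy over a distance $\ell$ gives an exponent of at most $(1+\eta)\epsilon_i(\ell+1)$, which \eqref{eqn:slack} covers.
\end{remark}

\section{Applications}
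In this section we fix $r=2$ and $\eta=0$, and use the query of Theorem~\ref{thm:main}C.

\subsection{Preprocessing That Ignores the Privacy Level}
In \cite{khp}, gradual release is extended to mechanisms that preprocess the data, add Laplace noise and post-process the result, provided that the preprocessing does not depend on $\epsilon$. Our lower bound shows that this proviso can be expensive. Any such family yields a gradual release. On our query, it therefore has $\Omega(n^{4/3})$ times the optimal mean-squared error at one of the two levels. The same holds for every family of $\epsilon$-private mechanisms that has a lossless multiple release in the sense of \cite{andersson}.

\subsection{Data Markets and Tiers of Trust}
Suppose that two buyers, or two members of a social network, receive responses at levels $\epsilon_1$ and $2\epsilon_1$. Suppose also that their pooled responses must remain $2\epsilon_1$-private. The two responses then form a gradual release, in whichever order they are produced. So one recipient suffers $\Omega(n^{4/3})$ times the optimal worst-case mean-squared error. This includes the case in which the more private response is obtained by post-processing the other. For worst-case error, the constant-factor goal of \cite{wang} therefore cannot be met for all queries by a constant independent of the dimension.

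\section{Open Problems}
Three questions remain. First, for the Euclidean norm with $\eta=0$ and a fixed ratio $r\geq2$, the price lies between $\Omega(n^{4/3})$ and $O(n^2/\log n)$, and its order is unknown. Second, with arbitrarily many levels, the worst loss over all norms lies between $\Omega(n^2/\log n)$ and $O(n^2)$. We do not know whether the logarithmic saving of Lemma~\ref{lem:shave} survives repeated relaxation. Third, our queries are built for the purpose, and we have not tried to control their input dimension. It would be useful to know whether a polynomial loss occurs with $N$ polynomial in $n$, or for a statistic in common use.

\end{document}
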